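# The Non-Gaussian Cost of Cross-Platform Verification of Continuous-Variable Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two separated laboratories can estimate the inner product of their $m$-mode states, with energy at most $E$ per mode, to accuracy $\varepsilon$ from $O(\varepsilon^{-1}L^{m/2})$ copies, where $L=E/\varepsilon$ and $m\ge2$ is fixed. The known protocol needs Haar measurements on a large Fock subspace. We ask how much non-Gaussianity this rate requires. In our model each copy meets an ancilla of stellar rank at most $r$ in a Gaussian circuit and is then homodyned. Feedback is allowed between copies but not within the measurement of one copy. For $\sqrt L\le r\le L$, we prove that the optimal copy count is $\varepsilon^{-1}L^m r^{-m/2}$ up to logarithmic factors. Up to such factors, rank $L$ is necessary and sufficient for the Haar rate, and at fixed $E$, rank below $\sqrt L$ gives no advantage over Gaussian measurements. The protocol for $r\ge\sqrt L$ is nonadaptive and uses one grid state, one beam splitter and two homodyne detectors per mode.

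## I. Introduction

Distributed inner product estimation (DIPE) compares two quantum devices by estimating $\operatorname{Tr}(\rho\sigma)$ from local measurements and classical messages [1, 2]. Wang [3] gave three protocols for its continuous-variable version, CV-DIPE, under an energy constraint. For fixed $m\ge2$ and $L=E/\varepsilon$, the sufficient copy counts are $O(\varepsilon^{-1}L^{3m})$ for homodyne shadows, $O(\varepsilon^{-2}L^{2m})$ for displaced parity, and $O(\varepsilon^{-1}L^{m/2})$ for Haar measurements. The best count comes with the hardest experiment. Its proposed implementation encodes the state in about $L^m$ optical rails and uses about $L^{2m}$ interferometric elements. Since all three counts are upper bounds, they do not show whether a more demanding apparatus is needed.

Tang *et al.* [4] analyzed homodyne detection with shared phases. Their Bernstein bound gives $O(\varepsilon^{-2}L^{3m/2})$ copies once the number of shots per setting is optimized. Senge [5] reports a claimed result on the copy complexity with unrestricted local operations. For the different task of learning Gaussian states, non-Gaussian measurements are known to beat Gaussian ones [6, 7], and Ref. [7] asks for a quantitative interpolation between the two in bosonic learning tasks. Conrad *et al.* [8] used grid states [9] on random lattices for shadow tomography, as a bosonic counterpart of the Clifford measurements that also serve in qubit DIPE [10].

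**Contributions.** We quantify non-Gaussianity by the stellar rank [11] of an ancilla supplied to a single-copy Gaussian measurement. We prove a lower bound on the copy count for every rank, valid with arbitrary feedback between copies. We then construct protocols that meet it up to logarithmic factors, for fixed $m\ge 2$. They do so for all energies when $r\ge\sqrt L$, and for all ranks when the energy is fixed. In particular, measurements on separate modes attain the Haar rate up to logarithms.

**Organization.** Sec. II defines the model and states the result. Sec. III develops the protocols, and Sec. IV the lower bound. Sec. V compares them with earlier protocols, and Sec. VI concludes. Proofs are in the Appendices.

## II. CV-DIPE with Ancillas of Bounded Stellar Rank

### A. The task and the measurements

Let $\hat Q=(\hat x_1,\hat p_1,\dots,\hat x_m,\hat p_m)$, with $[\hat x_j,\hat p_j]=i$. As in Ref. [3], the inputs belong to
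$$
\mathcal C_{m,E}=\Big\{\tau:\ \tfrac12\textstyle\sum_i\operatorname{Tr}(\hat Q_i^2\tau)\le mE\Big\},
$$
the states with mean total photon number at most $m(E-\frac12)$. Alice holds copies of $\rho$ and Bob holds copies of $\sigma$.

A pure state has **stellar rank at most $r$** if it is a Gaussian unitary applied to a vector with at most $r$ photons in total [11]. Rank zero means Gaussian, and $r$ single photons in a Gaussian circuit have rank $r$.

A **rank-$r$ measurement** appends to one input copy any finite number of ancilla modes in a state of stellar rank at most $r$. It then applies a Gaussian unitary and homodynes all modes. Squeezing is unrestricted, and there is no feedforward inside the measurement.

A protocol applies one such measurement to each copy. The choice may depend on shared randomness and on all earlier outcomes of both laboratories. Mixtures of rank-$r$ ancillas and discarded modes are therefore included. Let $N_r$ be the least number of copies per party with which some protocol estimates $\operatorname{Tr}(\rho\sigma)$ within $\varepsilon$, with probability at least $2/3$, for all $\rho,\sigma\in\mathcal C_{m,E}$.

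### B. The copy complexity

Throughout, $m\ge2$ is fixed, $E\ge1$, $0<\varepsilon\le1/100$, and $L=E/\varepsilon$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m$, unless $E$ is declared fixed. A tilde hides powers of $\log L$.

**Theorem 1.** *There is a constant $r_0=r_0(m)$ such that the following hold.*

*(a) For every $r\ge0$,*
$$
N_r\gtrsim\frac1\varepsilon\,\frac{L^m}{\min\{L,\ r+\sqrt{L\log L}\}^{m/2}} .
$$

*(b) For every $r\ge r_0$, a nonadaptive protocol gives*
$$
N_r\lesssim\frac1\varepsilon\,\frac{L^m}{\min\{L,r\}^{m/2}}\,\log^{m+6}L .
$$

*(c) A nonadaptive protocol without ancillas gives $N_0\lesssim\sqrt E\,\varepsilon^{-1}L^{3m/4}\log^5L$.*

Parts (a) and (b) agree up to logarithms for $r\ge\sqrt L$, uniformly in $E$ and $\varepsilon$. (If $\sqrt L\le r<r_0$, then $L$ is bounded and (c) applies.) Since $N_r\le N_0$, part (c) settles the remaining ranks at fixed energy.

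**Corollary 2.** *For fixed $m\ge2$ and $E\ge1$,*
$$
N_r=\begin{cases}
\widetilde\Theta(\varepsilon^{-1-3m/4}), & 0\le r\le\varepsilon^{-1/2},\\[2pt]
\widetilde\Theta(\varepsilon^{-1-m}\,r^{-m/2}), & \varepsilon^{-1/2}\le r\le\varepsilon^{-1},\\[2pt]
\widetilde\Theta(\varepsilon^{-1-m/2}), & r\ge\varepsilon^{-1}.
\end{cases}
$$

## III. CV-DIPE via Coordinated Grid States

### A. Certified truncation in frequency

For $\xi=(\xi_1,\dots,\xi_m)\in(\mathbb R^2)^m$, put $W(\xi)=e^{i\sqrt{2\pi}\,\xi\cdot\hat Q}$ and $\chi_\tau(\xi)=\operatorname{Tr}(\tau W(\xi))$. With this normalization, the Plancherel identity is $\operatorname{Tr}(\rho\sigma)=\int\overline{\chi_\rho}\chi_\sigma\,d\xi$. The second moment estimate of Ref. [3] has the following analogue, which holds on every slice.

**Proposition 3.** *Let $\tau\in\mathcal C_{m,E}$. For every set $S$ of modes, possibly empty or full, and every value of $\xi_S$,*
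$$
\int\Big(1+\frac{|\xi|^2}{E}\Big)|\chi_\tau(\xi)|^2\,d\xi_{S^c}\le1+2m .
$$

Let $R_k^2=2^kE$. Define $\Omega_0=\{\max_j|\xi_j|\le R_0\}$, and for $k\ge1$ define the shell $\Omega_k=\{R_{k-1}<\max_j|\xi_j|\le R_k\}$. Put
$$
t_k=\operatorname{Re}\int_{\Omega_k}\overline{\chi_\rho}\chi_\sigma\,d\xi .
$$
Let $K$ be the least integer with $(1+2m)2^{-K}\le\varepsilon/2$. Then $R_K^2\asymp L$, and Prop. 3 with Cauchy–Schwarz gives
$$
\Big|\operatorname{Tr}(\rho\sigma)-\sum_{k=0}^Kt_k\Big|\le\frac\varepsilon2 .\tag{1}
$$
By Markov's inequality, it is enough to estimate each $t_k$ with root mean square error $\varepsilon/(4K+4)$.

### B. The measurement

Mix mode $j$ on a balanced beam splitter with an ancilla whose wave function is $\overline{g_j}$. Homodyning the two outputs measures $\hat x_j+\hat x_j'$ and $\hat p_j-\hat p_j'$. Complex conjugation preserves stellar rank and reverses momentum, so the outcome $z\in\mathbb R^{2m}$ satisfies
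$$
\mathbb E\,e^{i\sqrt{2\pi}\,\xi\cdot z}=\chi_\tau(\xi)\chi_g(\xi),\qquad g=g_1\otimes\dots\otimes g_m .\tag{2}
$$
Every frequency at which $|\chi_g|$ is bounded below is thus read from the same copy. A grid state of rank $O(A)$ achieves this at all lattice points in an ellipse of area $A$. Recall that a lattice vector is *primitive* if it is not $n$ times a lattice vector for any $n\ge2$.

**Proposition 4.** *Let $\Lambda\subset\mathbb R^2$ be a lattice of covolume one, and let $\mathcal E$ be a centered ellipse of area $A\ge1$. Then $\mathcal E$ contains at most $2A$ primitive vectors. Moreover, some one-mode state $g$ of stellar rank at most $C_0A$ has $|\chi_g|\ge\frac12$ on $\Lambda\cap\mathcal E$, where $C_0$ is an absolute constant.*

**Shared settings.** Put $r_0=2mC_0$. For $r\ge r_0$ and shell $k$, let
$$
J=\lceil10mC_0R_k^2/r\rceil,\qquad A=10R_k^2/J .\tag{3}
$$
Then $1\le A\le r/(mC_0)$ and $A\asymp\min\{r,R_k^2\}$. Cut the disc of radius $R_k$ into $J$ congruent double sectors. Each lies in a centered $2R_k\times\pi R_k/J$ rectangle, hence in a centered ellipse of area $A$.

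A setting $\omega$ consists of a Haar-random lattice $\Lambda_j$ of covolume one and a uniformly random double sector $T_j$ for each mode, all independent. Let $g_j$ be the state of Prop. 4 for $\Lambda_j$ and the ellipse around $T_j$. The total stellar rank is at most $r$.

Let $\Xi$ be the set of $\xi\in\Omega_k$ such that each $\xi_j$ is a primitive vector of $\Lambda_j$ lying in $T_j$. From an outcome $z$, Alice forms
$$
X=\big(e^{i\sqrt{2\pi}\,\xi\cdot z}/\chi_g(\xi)\big)_{\xi\in\Xi},\tag{4}
$$
and Bob forms $Y$ in the same way. By Eq. (2), their means are the restrictions of $\chi_\rho$ and $\chi_\sigma$ to $\Xi$.

### C. Truncated inner product estimation

The inner product may be concentrated in a few sectors, which calls for many settings. It may also be spread over all sectors, which calls for many shots per setting. We handle both cases by combining hard thresholding [12] with multilevel Monte Carlo [13].

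**Proposition 5.** *Let $\omega$ be a shared random setting. Suppose that, given $\omega$, each copy gives Alice or Bob an independent sample of a vector $X$ or $Y$ in a separable real Hilbert space. Suppose that $|X|^2,|Y|^2\le\kappa$ for a known $\kappa\ge1$. With expectations conditional on $\omega$, and primes denoting independent samples, put*
$$
s_\omega=\langle\mathbb EX,\mathbb EY\rangle,\quad
a_\omega=|\mathbb EX|^2+|\mathbb EY|^2,\quad
b_\omega^2=\kappa+\mathbb E\langle X,X'\rangle^2+\mathbb E\langle Y,Y'\rangle^2 .
$$
*Assume that $\mathbb E_\omega[a_\omega^2+a_\omega b_\omega/\sqrt\kappa]\le v$ for a known $v$, and let $0<\alpha\le\sqrt v$. Then a nonadaptive procedure estimates $\mathbb E_\omega s_\omega$ with root mean square error at most $\alpha$, using*
$$
O\big(\sqrt\kappa\,v\,\alpha^{-2}\log^3(2+\kappa+v+1/\alpha)\big)
$$
*copies per party.*

The proof in Appx. A.3 defines thresholded estimators $\hat s_0,\dots,\hat s_{j_*}$ of $s_\omega$, each using about twice as many shots as the one before.

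> **Algorithm 1: CV-DIPE via coordinated grid states**
>
> **Require:** Copies of $\rho,\sigma\in\mathcal C_{m,E}$; accuracy $\varepsilon$; rank $r\ge r_0$.
> **Ensure:** An estimate of $\operatorname{Tr}(\rho\sigma)$ within $\varepsilon$, with probability at least $2/3$.
>
> 1. For each $k=0,\dots,K$, set $J$ and $A$ by Eq. (3), and perform steps 2–4.
> 2. For each level $j=0,\dots,j_*$, draw $2^{j_*-j}$ shared settings.
> 3. At each setting, measure $O(2^jA^{m/2}\log L)$ copies per party and compute $\hat s_j-\hat s_{j-1}$, where $\hat s_{-1}=0$.
> 4. Average within each level, sum over levels, and multiply by $(\zeta(2)J)^m$ to obtain $\hat t_k$. Here $\zeta(2)=\pi^2/6$.
> 5. **Return** $\sum_k\hat t_k$.

Appx. A.4 shows that this algorithm proves Thm. 1(b). It uses the lattice moment formulas [14, 15] that Ref. [8] applied to shadow tomography. Appx. A.5 applies Prop. 5 to homodyne detection behind a shared random interferometer and proves Thm. 1(c).

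## IV. Lower Bound for Adaptive Protocols

**Low rank exposes the vacuum.** The obstruction is that a measurement of low rank can almost always tell the vacuum from a typical excited state.

**Proposition 6.** *Let $P$ project onto total photon numbers $1,\dots,n$. Let $0<\beta<1$ and $u=\log(8m/\beta)$. Every rank-$r$ measurement $\mathsf M$ has an event $\mathcal A$ with*
$$
\langle0|\mathsf M(\mathcal A^c)|0\rangle\le\beta,\qquad
\operatorname{Tr}(P\,\mathsf M(\mathcal A))\lesssim(r+u+\sqrt{nu})^m .
$$

The bound does not depend on the squeezing or on the number of ancilla modes.

**Hard instances.** Let $\mathcal K$ be a $D$-dimensional subspace orthogonal to $|0\rangle$, with projector $P$. Put $q=5\varepsilon$. For $\phi\in\mathcal K$ with $|\phi|\le1$, define
$$
\rho_\phi=|\psi_\phi\rangle\langle\psi_\phi|+\Big(\frac34-9q-q|\phi|^2\Big)|0\rangle\langle0|+\frac{9q}DP,
\qquad\psi_\phi=\frac12|0\rangle+\sqrt q\,\phi .\tag{5}
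$$
A weak random excitation of a fixed vector is also the hard instance of Ref. [2]. Here we add a flat background and give both parties the same $\phi$, up to sign. The sign changes the inner product by $q|\phi|^2$, but it appears only through interference with the vacuum. Outcomes outside $\mathcal A$ show almost none of this interference.

**Theorem 7.** *Let $D$ exceed an absolute constant, and let $V\ge\sqrt D$. Consider an adaptive single-copy protocol in which every POVM $\mathsf M$ has an event $\mathcal A$ with*
$$
\langle0|\mathsf M(\mathcal A^c)|0\rangle\le q/D,\qquad\operatorname{Tr}(P\,\mathsf M(\mathcal A))\le V .\tag{6}
$$
*Suppose that it estimates the inner product within $\varepsilon$, with probability at least $2/3$, on all pairs $(\rho_\phi,\rho_{\pm\phi})$. Then it uses more than $10^{-5}D/(\varepsilon\sqrt V)$ copies per party.*

When $V$ is much smaller than $D$, the parties have enough copies to discover that they share $|\phi\rangle\langle\phi|$. The proof must show that this knowledge does not reveal the sign. It does so by bounding a transport distance between two posteriors for $\phi$. Its first step keeps a posterior strongly log-concave, an idea also used by Liu [16] for estimating state moments. Prop. 6 and Thm. 7 are proved in Appx. B.

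**Proof of Thm. 1(a).** Take $n=\lfloor L/100\rfloor$ and let $P$ be as in Prop. 6. The states (5) have mean photon number at most $10qn\le E/2\le m(E-\frac12)$, so they lie in $\mathcal C_{m,E}$.

For bounded $L$, the claim follows from $N_r\ge1$. For large $L$, we have $D=\binom{n+m}m-1\asymp L^m$. Apply Prop. 6 with $\beta=q/D$, so that $u\lesssim\log L$, or take $\mathcal A$ to be the sure event. This gives (6) with
$$
V=\min\big\{D,\ C(r+\sqrt{L\log L})^m\big\}\ge\sqrt D
$$
for a large constant $C$. Thm. 7 now applies. ∎

## V. Comparison of CV-DIPE Protocols

| Measurement | Sufficient copies | Necessary copies |
|---|---|---|
| Independent homodyne [3] | $\varepsilon^{-1}L^{3m}$ | $\varepsilon^{-1}L^{3m/4}$ |
| Homodyne with shared phases [4] | $\varepsilon^{-2}L^{3m/2}$ | $\varepsilon^{-1}L^{3m/4}$ |
| Rank $r\le\sqrt L$ | $\sqrt E\,\varepsilon^{-1}L^{3m/4}$ | $\varepsilon^{-1}L^{3m/4}$ |
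| Rank $\sqrt L\le r\le L$ | $\varepsilon^{-1}L^mr^{-m/2}$ | $\varepsilon^{-1}L^mr^{-m/2}$ |
| Rank $r\ge L$ | $\varepsilon^{-1}L^{m/2}$ | $\varepsilon^{-1}L^{m/2}$ |
| Haar measurements [3] | $\varepsilon^{-1}L^{m/2}$ | $\varepsilon^{-1}L^{m/2}$ |

*Table I. Copies per party for fixed $m\ge2$, omitting logarithms. The last column follows from Thm. 1(a) and, in the last row, from Thm. 7 with $V=D$. That case reproduces the finite-dimensional rate $\sqrt D/\varepsilon$ of Ref. [2], and we claim no novelty for it.*

**The Haar rate does not need a global measurement.** Algorithm 1 never couples two input modes, and its truncation is done in postprocessing. With $r\asymp L$, it matches the Haar protocol up to logarithms, including on entangled inputs.

**It does need a large stellar rank.** By Thm. 1(a), a protocol in our model that uses $\Gamma\varepsilon^{-1}L^{m/2}$ copies must have $r+\sqrt{L\log L}\gtrsim L\,\Gamma^{-2/m}$. At fixed energy, any fixed number of ancillary single photons leaves the accuracy exponent at its Gaussian value.

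**Experimental feasibility.** The optical circuit has $m$ beam splitters and $2m$ homodyne detectors, and it is the same for all settings. The difficulty lies in preparing the ancillas, which can be done before the unknown state arrives. Our upper bounds assume ideal ancillas and lossless detection.

## VI. Conclusions

For single-copy Gaussian measurements with non-Gaussian ancillas, the copy complexity of CV-DIPE has two thresholds in the stellar rank. At fixed energy and fixed $m\ge2$, and up to logarithms, it starts to fall at rank $\sqrt{E/\varepsilon}$ and reaches the Haar rate at rank $E/\varepsilon$. Above the first threshold, its dependence on the energy is determined as well.

Below that threshold our bounds differ by a factor $\sqrt E$, apart from logarithms. We have not tracked the dependence on $m$. The model excludes feedforward within one measurement and circuits acting on several copies, and our results do not say whether these can lower the required rank.

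## Appendix A: Upper Bounds

Notation introduced in an appendix is local to that appendix.

### 1. Proof of Prop. 3

Let $T$ be trace class. At fixed $\xi_S$, the function $\chi_T$ is the characteristic function of $\operatorname{Tr}_S(W(\xi_S)T)$. The Hilbert–Schmidt norm of this operator is at most $\|T\|_1$. Hence $\int|\chi_T|^2d\xi_{S^c}\le\|T\|_1^2$.

Apply this to $\tau$ and to the commutators $[\hat Q_i,\tau]$. The canonical commutation relations give $\sum_i|\chi_{[\hat Q_i,\tau]}|^2=2\pi|\xi|^2|\chi_\tau|^2$. Also
$$
\sum_i\|[\hat Q_i,\tau]\|_1^2\le4\sum_i\|\hat Q_i\sqrt\tau\|_2^2\le8mE .
$$
Since $8/(2\pi)<2$, the claim follows. ∎

### 2. Proof of Prop. 4

If $\mathcal E$ contains more than two primitive vectors, order them by angle. Each consecutive pair spans, with the origin, a triangle of area at least $\frac12$. These triangles lie in $\mathcal E$ and have disjoint interiors. This proves the count.

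Gaussian unitaries preserve stellar rank and act on $\chi_g$ by all changes of variable in $SL_2(\mathbb R)$. We may therefore make $\mathcal E$ a disc and rotate a shortest lattice vector to $(h,0)$, where $h^2\le2/\sqrt3$. A second basis vector is $(t,1/h)$ with $|t|\le h/2$. A shear of norm at most $1+1/\sqrt3<\sqrt\pi$ removes $t$. So it suffices to treat the points $\xi=(jh,k/h)$ with $j,k\in\mathbb Z$ and $|\xi|\le\sqrt A$.

Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\|\varphi\|_2=1$. Put $\Delta=\sqrt{2\pi}/h$, $\delta=1/(100\sqrt A)$ and $n=\lfloor100h\sqrt A\rfloor$. Define
$$
g_0(x)=\frac1{\sqrt{(2n+1)\delta}}\sum_{|l|\le n}\varphi\Big(\frac{x-l\Delta}\delta\Big).
$$
The summands have disjoint supports.

Up to a phase, $W(\xi)$ is multiplication by $e^{i\sqrt{2\pi}jhx}$ composed with translation by $k\Delta$. The multiplier equals one on $\Delta\mathbb Z$, so it is within $\sqrt{2\pi A}\,\delta<0.03$ of one on the support of $g_0$. The translate has overlap $1-|k|/(2n+1)\ge0.99$ with $g_0$. Thus $|\chi_{g_0}(\xi)|\ge0.96$.

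The support of $g_0$ lies in $|x|=O(\sqrt A)$, and $\|g_0'\|_2^2=O(\delta^{-2})$. Its mean photon number is therefore $O(A)$. For large $C_0$, projecting onto at most $C_0A$ photons removes at most $0.01$ of the squared norm. The normalized projection $g$ is within $0.2$ of $g_0$ in trace norm, so $|\chi_g(\xi)|\ge\frac12$. ∎

### 3. Proof of Prop. 5

**One setting.** Fix $\omega$ and drop it from the notation. We claim that, for $n\ge\sqrt\kappa$ and $0<\beta\le\frac12$, a total of $O(n\log(1/\beta))$ samples gives an estimate $\hat s\in[-\kappa,\kappa]$ with
$$
|\hat s-s|\le14\sqrt{ab/n}\quad\text{with probability at least }1-\beta .\tag{A1}
$$
The procedure does not know $a$ or $b$.

The covariance operators satisfy $\|C_X\|_2^2\le\mathbb E\langle X,X'\rangle^2$, and likewise for $Y$. For means $\bar X,\bar Y$ of $n$ samples, it follows that
$$
\operatorname{Var}\langle\bar X,\bar Y\rangle
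=\frac{\langle\mathbb EY,C_X\mathbb EY\rangle+\langle\mathbb EX,C_Y\mathbb EX\rangle}n+\frac{\operatorname{Tr}(C_XC_Y)}{n^2}
\le\frac{ab}n+\frac{b^2}{n^2}.\tag{A2}
$$
Let $U$ be the median of $O(\log(1/\beta))$ repetitions. Except with probability $\beta/3$,
$$
|U-s|\le2\sqrt{ab/n}+2b/n .
$$

To estimate $\mathbb E\langle X,X'\rangle^2=|\mathbb E(X\otimes X)|^2$, apply the same method to two independent batches of $X\otimes X$, each of size $Cn$. In (A2), $a$ is then replaced by $2b^2$ and $b$ by $\kappa b$, because $\mathbb E\langle X,X'\rangle^4\le\kappa^2b^2$. Since $\kappa/n\le\sqrt\kappa\le b$, the error is at most $b^2/4$ for a large absolute constant $C$. Do the same for $Y$. Except with probability $2\beta/3$, this estimates $b^2$ within $b^2/2$, and so yields a number $\hat b\in[b,2b]$.

Output $U$ if $|U|>5\hat b/n$, and zero otherwise. Clip the result to $[-\kappa,\kappa]$, an interval that contains $s$. Note that $|s|\le a/2$.

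- If $a<b/n$, then $|U|<5b/n$. The output is zero, and the error is at most $a/2\le\sqrt{ab/n}$.
- If $a\ge b/n$, the error is at most $|U-s|+10b/n\le14\sqrt{ab/n}$.

This proves (A1).

**Many settings.** For $0\le j\le j_*$, let $\hat s_j$ be the estimator above with $n=2^j\lceil\sqrt\kappa\rceil$ and $\beta=\min\{\frac12,2^{-j_*}v/\kappa^2\}$. Averaging over $\omega$ and the samples gives
$$
\mathbb E(\hat s_j-s_\omega)^2\le196\cdot2^{-j}v+4\beta\kappa^2\le200\cdot2^{-j}v .
$$
The last bound also holds for $\hat s_{-1}=0$, since $\mathbb Es_\omega^2\le v$. Hence $\mathbb E(\hat s_j-\hat s_{j-1})^2=O(2^{-j}v)$ when both estimators use the same $\omega$.

Average this difference over $2^{j_*-j}$ independent settings, and sum over $j$. The mean telescopes to $\mathbb E\hat s_{j_*}$, so the squared bias is $O(2^{-j_*}v)$. The variance is $O((j_*+1)2^{-j_*}v)$.

Choose the least $j_*$ for which these two bounds sum to at most $\alpha^2$. Put $\lambda=\log(2+\kappa+v+1/\alpha)$. Then $j_*=O(\lambda)$, $2^{j_*}=O(\lambda v/\alpha^2)$ and $\log(1/\beta)=O(\lambda)$. Each of the $j_*+1$ levels costs $O(2^{j_*}\sqrt\kappa\,\lambda)$ copies. ∎

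### 4. Proof of Thm. 1(b)

**Lattice moments.** For a Haar-random planar lattice of covolume one, let $\Theta F$ be the sum of $F$ over its primitive vectors. For Borel $F\ge0$,
$$
\mathbb E\,\Theta F=\frac1{\zeta(2)}\int F,\qquad
\mathbb E(\Theta F)^2\le\Big(\int F\Big)^2+4\int F^2 .
$$
The identity is Siegel's formula [14]. The inequality follows from Theorem 1 of Ref. [15] with $n=1$. That theorem is stated for bounded even functions of compact support, and the bound extends by symmetrization and monotone convergence.

For $m$ independent lattices, let $\Theta F$ be the sum over vectors whose components are all primitive. Applying both formulas one mode at a time gives
$$
\mathbb E\,\Theta F=\zeta(2)^{-m}\int F,\qquad
\mathbb E(\Theta F)^2\le4^m\sum_S\int\Big(\int F\,d\xi_{S^c}\Big)^2d\xi_S .\tag{A3}
$$

**The quantities in Prop. 5.** Fix a shell $k$, and regard $\mathbb C^\Xi$ as a real Hilbert space. By (A3), the vectors (4) satisfy $t_k=(\zeta(2)J)^m\,\mathbb Es_\omega$. Prop. 4 gives $|\Xi|\le(2A)^m$ and $|\chi_g|\ge2^{-m}$ on $\Xi$, so we may take $\kappa=(8A)^m$.

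Put $f=|\chi_\rho|^2+|\chi_\sigma|^2$. By Eq. (2), $|\mathbb EX_\xi\overline{X_{\xi'}}|\le4^m|\chi_\rho(\xi-\xi')|$, and similarly for $Y$. Therefore
$$
a_\omega=\sum_{\xi\in\Xi}f(\xi),\qquad
b_\omega^2\le\kappa+16^m\sum_{\xi,\xi'\in\Xi}f(\xi-\xi') .
$$

Let $\xi,\xi'\in\Xi$, and write a nonzero component $\xi_j-\xi_j'$ as $n\lambda$ with $\lambda$ primitive and $n\ge1$. We claim that $n\le2A$. If $\xi_j'=-\xi_j$, then $n=2$. Otherwise $n$ divides the nonzero integer $\det(\xi_j,\xi_j')$, whose modulus is twice the area of a triangle inside the ellipse.

Let $c$ be the sum of $f$ over all vectors whose components are each either zero or of the form $n\lambda$, with $\lambda\in\Lambda_j$ primitive and $1\le n\le2A$. This quantity depends on the lattices but not on the sectors. We have $c\ge f(0)=2$, $a_\omega\le c$ and $b_\omega^2\lesssim\kappa c$. Averaging first over the sectors gives
$$
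\mathbb E[a_\omega^2+a_\omega b_\omega/\sqrt\kappa]\lesssim\mathbb E[a_\omega c]
=J^{-m}\,\mathbb E[\Theta(f1_{\Omega_k})\,c].\tag{A4}
$$

We bound the two factors in $L^2$. By Prop. 3, every partial integral of $f1_{\Omega_k}$, including its pointwise value, is $O(2^{-k})$. Hence (A3) gives $\|\Theta(f1_{\Omega_k})\|_2\lesssim2^{-k}$.

Next, split $c$ according to the set $Z$ of nonzero components and their multipliers $(n_j)_{j\in Z}$. Each term equals $\Theta F$ on the modes in $Z$, where $F(\lambda)=f((n_j\lambda_j)_{j\in Z},0)$. By Prop. 3, all partial integrals of $F$ are $O(1)$, and its full integral is $O(\prod_jn_j^{-2})$. Thus $\|\Theta F\|_2\lesssim\prod_jn_j^{-1}$. Summing, and using $A\lesssim L$, gives $\|c\|_2\lesssim\log^mL$.

By (A4) and Cauchy–Schwarz, Prop. 5 applies with $v\asymp J^{-m}2^{-k}\log^mL$.

**Copy count.** Take $\alpha=\varepsilon\,(\zeta(2)J)^{-m}/(4K+4)$. Since $2^{-k}\gtrsim\varepsilon$, we have $\alpha^2\le v$ when the constant in $v$ is large. Shell $k$ then costs at most a constant times
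$$
A^{m/2}J^m2^{-k}\varepsilon^{-2}\log^{m+5}L
\asymp\max\{R_k^m,\ R_k^{2m}r^{-m/2}\}\,2^{-k}\varepsilon^{-2}\log^{m+5}L .
$$
For $m\ge2$, the right side is nondecreasing in $k$. There are $O(\log L)$ shells, and $R_K^2\asymp L$ and $2^{-K}\asymp\varepsilon$. Together with Eq. (1), this proves the claim. ∎

### 5. Proof of Thm. 1(c)

Identify $\mathbb R^{2m}$ with $\mathbb C^m$. The setting is now $\mathcal L=U\mathbb R^m$, with $U$ Haar-random in $U(m)$. An interferometer followed by homodyne detection gives $z\in\mathcal L$ with $\mathbb Ee^{i\sqrt{2\pi}\xi\cdot z}=\chi_\tau(\xi)$ for all $\xi\in\mathcal L$. Polar coordinates give
$$
\mathbb E\int_{\mathcal L}|\xi|^mF(\xi)\,d\xi=\gamma_m\int_{\mathbb C^m}F,\qquad\gamma_m=|S^{m-1}|/|S^{2m-1}| .\tag{A5}
$$

For shell $k$, let $X$ and $Y$ be the functions $\xi\mapsto e^{i\sqrt{2\pi}\xi\cdot z}$ in $L^2(\mathcal L\cap\Omega_k,(|\xi|/R_k)^md\xi)$. Then $\mathbb Es_\omega=\gamma_mR_k^{-m}t_k$, and we may take $\kappa\asymp R_k^m$. With $c=1+\int_{\mathcal L}f$, we again have $a_\omega\lesssim c$ and $b_\omega^2\lesssim\kappa c$.

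Choose a uniform unit vector $e\in\mathcal L$. The pair $(e,\mathcal L)$ has the law of $(Ue_1,U\mathbb R^m)$. Given $e$, therefore, $\mathcal L=\mathbb Re\oplus\mathcal L'$, where $\mathcal L'$ is the analogous random subspace of the complex orthogonal complement $e^\perp\cong\mathbb C^{m-1}$. By (A5) for $m-1$ modes,
$$
\mathbb E[c\mid e]=1+\gamma_{m-1}\int_{\mathbb R}dt\int_{e^\perp}\frac{f(te+\eta)}{|\eta|^{m-1}}\,d\eta
\lesssim1+\int_{\mathbb R}\frac{dt}{1+t^2/E}\lesssim\sqrt E .
$$
For $|\eta|\le1$, we used the pointwise case of Prop. 3 and the integrability of $|\eta|^{1-m}$ near zero in $\mathbb R^{2m-2}$. For $|\eta|>1$, we used Prop. 3 with the mode $e$ held fixed. This is allowed because interferometers preserve $\mathcal C_{m,E}$.

Writing $a_\omega$ in polar coordinates now gives
$$
\mathbb E[a_\omega c]\lesssim\sqrt E\,R_k^{-m}\int_{\Omega_k}f\lesssim\sqrt E\,R_k^{-m}2^{-k}.
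$$
Apply Prop. 5 with $\alpha=\gamma_mR_k^{-m}\varepsilon/(4K+4)$. Shell $k$ costs $O(\sqrt E\,R_k^{3m/2}2^{-k}\varepsilon^{-2}\log^5L)$ copies. These bounds grow geometrically in $k$, and the last one has the stated order. ∎

## Appendix B: Lower Bound

### 1. Proof of Prop. 6

Absorb the Gaussian part of the ancilla into the circuit, so that the ancilla has at most $r$ photons. Up to known shifts, the measured observables are $v\cdot\hat Q+w\cdot\hat Q'$, where $(v,w)$ ranges over a Lagrangian subspace $\mathcal L$ of the joint phase space. Write $\mathbb J$ for the symplectic matrix on either factor.

**Normal form.** The subspaces $U_0=\{v:(v,0)\in\mathcal L\}$ and $W_0=\{w:(0,w)\in\mathcal L\}$ are isotropic. Since $\mathcal L$ is its own symplectic complement, its two projections are the symplectic complements of $U_0$ and $W_0$. These are $U_0\oplus U_1$ and $W_0\oplus W_1$, where
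$$
U_1=(U_0\oplus\mathbb JU_0)^\perp,\qquad W_1=(W_0\oplus\mathbb JW_0)^\perp
$$
are invariant under $\mathbb J$.

Thus $\mathcal L$ is the sum of $U_0\oplus W_0$ and the graph of a bijection $S:U_1\to W_1$. Isotropy gives $S^{\mathsf T}\mathbb JS=-\mathbb J$, and hence $(S^{\mathsf T}S)\mathbb J(S^{\mathsf T}S)=\mathbb J$. The singular values of $S$ therefore form $m-\dim U_0$ pairs $(s,1/s)$ with $s\le1$.

Take an orthonormal basis of $U_0$ together with the right singular vectors of $S$. The outcome then determines at most $2m$ variables
$$
y_i=e_i\cdot\hat Q+s_i\,e_i'\cdot\hat Q' .
$$
Here the $e_i$ are orthonormal, the $e_i'$ are unit vectors, and $s_i=0$ for $e_i\in U_0$.

**The event.** A unit quadrature has the form $\hat x=(\hat a+\hat a^\dagger)/\sqrt2$. On vectors with at most $r$ photons, $\hat a$ has norm at most $\sqrt r$. Normal ordering gives $\langle e^{t\hat x}\rangle\le e^{t^2/4+|t|\sqrt{2r}}$. By the Chernoff bound, $|\hat x|$ exceeds $\varrho=\sqrt{2r}+\sqrt u$ with probability at most $2e^{-u}$. For the vacuum, the same holds with $r=0$.

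Put $h_i=\sqrt u+s_i\varrho$ and $\mathcal A=\{|y_i|\le h_i\text{ for all }i\}$. On vacuum input, $\mathcal A$ fails with probability at most $8me^{-u}=\beta$.

**Its size.** Let $\tau$ be the thermal state with mean photon number $n$ per mode. Its eigenvalues give $P\le e(n+1)^m\tau$. It is also a randomly displaced vacuum, and the displacement adds independent Gaussians of variance $n$ to the $y_i$. Hence
$$
\operatorname{Tr}(P\,\mathsf M(\mathcal A))\le e(n+1)^m\prod_i\min\{1,h_i/\sqrt n\}.
$$
The factors fall into $m$ groups.

- A basis vector of $U_0$ contributes at most $\sqrt{u/n}$.
- A pair with $s\varrho\le\sqrt u$ contributes at most $2\sqrt{u/n}$.
- Any other pair contributes at most $(2s\varrho)(2\varrho/s)/n=4\varrho^2/n$.

Each contribution is $O((r+u+\sqrt{nu})/n)$. ∎

### 2. Proof of Thm. 7

We use the following standard facts [17]. Let $\pi\propto e^{-U}$ be a probability measure on a Euclidean ball, with $\nabla^2U\ge\kappa I$. Then every unit linear functional has variance at most $1/\kappa$. If $\pi'$ has a smooth positive density with respect to $\pi$, the Talagrand and logarithmic Sobolev inequalities bound the quadratic Wasserstein distance by
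$$
W_2^2(\pi',\pi)\le\kappa^{-2}\int\Big|\nabla\log\frac{d\pi'}{d\pi}\Big|^2d\pi' .\tag{B1}
$$

Suppose that $N\le10^{-5}D/(\varepsilon\sqrt V)$ copies per party suffice. Put $T=2N$ and $\nu=Tq$. Then $q\le1/20$ and
$$
\nu\le10^{-4}D/\sqrt V\le10^{-4}D^{3/4}.\tag{B2}
$$

**Reduction to a sign.** Draw $\phi$ with density proportional to $e^{-2D|\phi|^2}$ on the unit ball of $\mathcal K\cong\mathbb R^{2D}$, and draw a uniform sign $s$. Give Alice $\rho_\phi$ and Bob $\rho_{s\phi}$. With $x=|\phi|^2$,
$$
\operatorname{Tr}(\rho_\phi\rho_{s\phi})=g(x)+\frac{sqx}2,\qquad
g(x)=(1-9q-qx)^2+q^2x^2+\frac{q^2(18x+81)}D .
$$
On $[0,1]$ we have $|g'|\le2q$. For large $D$, the bound $|x-\frac12|\le0.01$ holds with probability at least $0.99$. The inner product is then within $q/40$ of $g(\frac12)+sq/4$.

Since $q/4-q/40>\varepsilon$, comparing the estimate with $g(\frac12)$ finds $s$ with probability at least $0.66$. We fix the protocol's randomness so that this remains true.

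**Likelihoods.** Compress each POVM to $\mathbb C|0\rangle\oplus\mathcal K$ and refine it into rank-one elements. This only adds information, and it preserves (6). An outcome now corresponds to a nonzero vector $a|0\rangle+b$, with $a\ge0$ and $b\in\mathcal K$. Writing $\int$ for integration over outcomes, we have
$$
\int a^2=1,\qquad\int ab=0,\qquad\int|b\rangle\langle b|=P .
$$
The outcome density for $\rho_{\pm\phi}$ is $\bar p\,(1\pm\eta)$, where
$$
\bar p=(1-9q-q|\phi|^2)a^2+q|\langle b|\phi\rangle|^2+\frac{9q}D|b|^2,\qquad
\eta=\frac{\sqrt q\,a\operatorname{Re}\langle b|\phi\rangle}{\bar p}.
$$
Put $p_*=a^2/2+9q|b|^2/D$. Then
$$
\bar p\ge p_*+q|\langle b|\phi\rangle|^2,\qquad|\eta|\le1/\sqrt2,\qquad\eta^2\le a^2/p_* .\tag{B3}
$$
Define $B=\int(a^2/p_*)|b\rangle\langle b|$. Splitting the integral over $\mathcal A$ and $\mathcal A^c$ and using (6) gives
$$
0\le B\le2P,\qquad\operatorname{Tr}B\le2V+\frac D{9q}\cdot\frac qD\le3V .\tag{B4}
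$$

**A stopped protocol.** To the outcome of step $t$, attach the operator $X_t=9q|b\rangle\langle b|/(Dp_*)$. It satisfies $0\le X_t\le P$. Let $G_t=\sum_{i\le t}X_i$, and stop measuring as soon as $\|G_t\|>8$. Later steps contribute zero to all sums below. Thus $\|G_t\|\le9$ always.

Let $\mathsf P_\pm$ be the law of the stopped transcript for $s=\pm1$. Let $\mathsf P_0$ be its law when $\phi$ is drawn from the same prior and every copy is in the state $(\rho_\phi+\rho_{-\phi})/2$. Write $\pi_t^\pm$ and $\pi_t^0$ for the corresponding posteriors of $\phi$ after $t$ steps.

**Step 1: the reference posterior is strongly log-concave.** In any unit direction $e\in\mathcal K$, the likelihood of step $t$ satisfies
$$
\partial_e^2\log\bar p\le\frac{\partial_e^2\bar p}{\bar p}\le\frac{2q|\langle b|e\rangle|^2}{p_*}=\frac{2D}9\langle e|X_t|e\rangle .
$$
The potential of the prior has Hessian $4D\,I$. Hence the potential of $\pi_t^0$ has Hessian at least $2D\,I$. This measure is also even in $\phi$, so the variance bound gives
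$$
\int|\phi\rangle\langle\phi|\,d\pi_t^0\le P/D .\tag{B5}
$$

Under $\mathsf P_0$, the density of the next outcome given the past is therefore at most $a^2+10q|b|^2/D\le2p_*$. It follows that $\mathbb E_0[X_t\mid\text{past}]\le18qP/D$.

We now use the trace exponential method [18]. For $\theta>0$, the Golden–Thompson inequality and the bound $e^{\theta X_t}\le P+e^\theta X_t$ on $\mathcal K$ give
$$
\mathbb E_0\operatorname{Tr}e^{\theta G_T}\le D\exp(18\nu e^\theta/D).
$$
Take $e^\theta=D^{1/4}$. By (B2) and Markov's inequality,
$$
\mathsf P_0(\|G_T\|>8)\le2/D .\tag{B6}
$$

**Step 2: the posteriors stay close.** Fix $s$, and take expectations in the experiment with that sign. Let
$$
w=\max_{t\le T}\mathbb E\,W_2^2(\pi_t^s,\pi_t^0)\le4,
$$
where both posteriors are evaluated on the same transcript. Put $s_i=1$ on Alice's steps and $s_i=s$ on Bob's. Then $d\pi_t^s/d\pi_t^0$ is proportional to $\prod_{i\le t}(1+s_i\eta_i)$. Inequality (B1) and Bayes' rule give
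$$
4D^2w\le\max_{t\le T}\mathbb E\Big|\sum_{i\le t}\zeta_i\Big|^2,\qquad
\zeta_i=\frac{s_i\nabla\eta_i}{1+s_i\eta_i},\tag{B7}
$$
with gradients evaluated at the true $\phi$.

Direct differentiation gives
$$
\bar p\,\nabla\eta=\sqrt q\,ab-2q\eta\langle b|\phi\rangle b+2q\eta a^2\phi .\tag{B8}
$$
By (B3), the three terms have norms at most $1$, $2$ and $4q$ times $\sqrt q\,a|b|$. Let $\mathbb E_i$ denote expectation given $\phi$ and the first $i-1$ outcomes. Since $(1-1/\sqrt2)^{-1}<4$,
$$
\mathbb E_i|\zeta_i|^2\le4\int\frac{|\bar p\,\nabla\eta|^2}{\bar p}\le64q\operatorname{Tr}B_i\le192qV .
$$

The conditional mean is $\mathbb E_i\zeta_i=s_i\int\bar p\,\nabla\eta$. The first term of (B8) integrates to zero. For any scalar function $F$, completeness gives $|\int Fb|\le\|F\|_2$ and $|\int Fa|\le\|F\|_2$. By (B3),
$$
\|\eta\langle b|\phi\rangle\|_2^2\le\langle\phi|B_i|\phi\rangle,\qquad
\|\eta a\|_2^2\le2q\langle\phi|B_i|\phi\rangle .
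$$
Hence $|\mathbb E_i\zeta_i|^2\le9q^2\langle\phi|B_i|\phi\rangle$.

The operator $B_i$ is determined by the first $i-1$ outcomes. Couple $\pi_{i-1}^s$ optimally to $\pi_{i-1}^0$. Then (B4) and (B5) give
$$
\mathbb E\langle\phi|B_i|\phi\rangle\le6V/D+4w .
$$
Split the sum in (B7) into its martingale part and its conditional means. We obtain
$$
4D^2w\le384\,\nu V+18\nu^2(6V/D+4w).
$$
Since $\nu\le10^{-4}D$, this yields
$$
w\le100\,\nu V/D^2 .\tag{B9}
$$

**Step 3: the transcripts stay close.** Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. By Eq. (5), the square root of the outcome density for $\rho_\phi$ is the Euclidean norm of
$$
\Big(\tfrac a2+\sqrt q\,\langle b|\phi\rangle,\ \ a\sqrt{\tfrac34-9q-q|\phi|^2},\ \ |b|\sqrt{9q/D}\Big).
$$
The radicand in the second entry is at least $\frac14$. By the triangle inequality, the outcome densities for $\phi$ and $\phi'$ satisfy
$$
H^2\le(q+4q^2)|\phi-\phi'|^2\le2q|\phi-\phi'|^2 .
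$$

Let $p_t^s$ and $p_t^0$ be the densities of outcome $t$ given the past, under $\mathsf P_s$ and $\mathsf P_0$. The function $\bar p\eta$ is odd in $\phi$, and $\pi_{t-1}^0$ is even. So both densities are mixtures of the same family $\bar p(1+s_t\eta)$, over $\pi_{t-1}^s$ and $\pi_{t-1}^0$ respectively. Put $H_t^2=H^2(p_t^s,p_t^0)$. Joint convexity of $H^2$, with (B9) and (B2), gives
$$
\delta^2:=\mathbb E\sum_tH_t^2\le2\nu w\le2\cdot10^{-6}.
$$

It remains to pass from single steps to transcripts. This is a form of the Hellinger chain rule [19], which we prove directly. Let $Y_t=\sqrt{p_t^0/p_t^s}$, evaluated at outcome $t$, and let $Z_t=\prod_{i\le t}Y_i$. Given the past, $Y_t-1$ has mean $-H_t^2/2$ and second moment $H_t^2$.

Let $t_*$ be the first time that $Z_t>2$, or $T$ if there is none. Then $Z_{t_*}-1=\sum_{t\le t_*}Z_{t-1}(Y_t-1)$. The martingale part of this sum has $L^2$ norm at most $2\delta$, and its drift has $L^1$ norm at most $\delta^2$. Also $(1-Z_T^2)_+\le2|Z_{t_*}-1|$. Hence
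$$
\operatorname{TV}(\mathsf P_s,\mathsf P_0)=\mathbb E(1-Z_T^2)_+\le4\delta+2\delta^2<0.01 .
$$

Thus $\operatorname{TV}(\mathsf P_+,\mathsf P_-)<0.02$. By (B6), the stopping rule fires with probability at most $0.01+2/D$ under either sign. The original protocol therefore finds $s$ with probability at most $0.52+2/D$. For large $D$, this contradicts the success probability $0.66$ found above. ∎
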